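# A Sharp Radius for the Local Parameterization of the Group Lasso

Claude

*Autonomous unpublished manuscript*

**Abstract.** The group Lasso solution is known to depend smoothly on the observations near almost every point, and this yields an unbiased estimate of its degrees of freedom. We determine how large the neighborhood of smoothness is. Under Gaussian noise of level $\sigma$, the observation lies within distance $t$ of a point where block $b$ enters or leaves the model with probability at most $C\kappa_b^{1/2}\min(\kappa_b,|b|)^{1/4}\,t/\sigma$. Here $\kappa_b^2$ is the variance inflation factor of the block and $C$ is absolute. The bound does not involve the sample size, the signal, the regularization parameter or the conditioning within blocks. It is optimal up to a constant for every inflation factor and every block size. We also give a bound that applies to underdetermined designs.

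## 1 Introduction

We observe $y=\mu_0+\sigma z\in\mathbb R^Q$, where $\mu_0=X\beta_0$, the design $X\in\mathbb R^{Q\times N}$ is fixed, and $z$ is standard Gaussian. Full column rank of $X$ is assumed only where stated.

### 1.1 Group Lasso

Let $\mathcal B$ be a partition of $\{1,\dots,N\}$ into blocks, with $X_b\ne0$ for every block $b$. For $\lambda>0$, the group Lasso [1, 18] is
$$
\min_{\beta\in\mathbb R^N}\ \tfrac12\|y-X\beta\|^2+\lambda\sum_{b\in\mathcal B}\|\beta_b\|. \tag{$\mathcal P$}
$$
All solutions $\hat\beta(y)$ give the same prediction $\hat\mu(y)=X\hat\beta(y)$ and the same residual $\hat r(y)=y-\hat\mu(y)$. Blocks of size one give the Lasso.

### 1.2 Degrees of Freedom

The degrees of freedom (DOF) of $\hat\mu$ are $df=\sigma^{-2}\sum_i\operatorname{cov}(y_i,\hat\mu_i(y))$. By Stein's lemma [13], $\operatorname{div}\hat\mu(y)$ is unbiased for $df$. This divergence is computed from a parameterization of $\hat\beta$ that holds as long as the set of active blocks does not change. The radius on which it holds tells us how much the data can be perturbed, by rounding or by a finite-difference step for instance, before the formula switches to another model.

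### 1.3 Previous Works

For full column rank, Vaiter, Deledalle, Peyré, Fadili and Dossal [15] show that $\hat\beta$ is $\mathcal C^1$ with constant support near every point outside a null set, and they compute its differential. This is extended to general designs in [16] and to partly smooth penalties in [17]. Generic nondegeneracy for arbitrary convex functions is proved in [8]. These results give no estimate of the size of the neighborhood.

For the Lasso, the distance to a change of support, with both $y$ and $X$ perturbed, is used to define a condition number in [2]. Li and Singer [11] bound the length of the Lasso path by leaving variables out and using randomness in the design. In linear programming, Dadush and Hähnle [7] bound the number of walls of a normal fan met by a randomly shifted segment, and Friedlander, Kubal, Plan and Scott [9] estimate the Gaussian measure of shifted normal cones. We know of no earlier bound on the radius for the group Lasso with a fixed design.

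### 1.4 Contributions

Theorem 1 replaces the unspecified neighborhood of [15, 16] by the largest possible ball and bounds the distribution of its radius. The formula for the differential is theirs; the bound on the radius is our main result. Theorem 2 shows that the bound is optimal for each block, and that the sum over blocks is optimal for the Lasso. Theorem 3 applies to underdetermined designs; we do not claim that its constant is optimal. Corollary 1 gives the consequences for the DOF. Section 3 contains the proofs.

Several tools come from elsewhere. Lemma 2 uses Kane's rotation argument [10]. Lemma 3 is an isolation lemma in the spirit of [3, 12]. Its proof compares the laws of perturbed minimizers, an idea also found in [6, 9], and uses the second-order Stein identity [4, 13]. The repeated folding in the proof of Theorem 2 adapts constructions of [5, 14].

### 1.5 Notations

The support of $\beta$ is $\{b:\beta_b\neq0\}$. For a set $I$ of blocks, $V_I$ is the range of $X_I$. We write $P_L$ for the orthogonal projector onto a subspace $L$, and $\Pi_K$ for the projector onto a closed convex set $K$. For matrices, $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Frobenius norms. The symbols $\lesssim$ and $\gtrsim$ hide absolute constants. Set
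$$
\kappa(b,I)=\sup_{u\in V_b\setminus\{0\}}\frac{\|u\|}{\operatorname{dist}(u,V_I)}\in[1,\infty],\qquad \kappa_b=\kappa(b,\mathcal B\setminus\{b\}).
$$
For a single column, $\kappa_b^2$ is the usual (uncentered) variance inflation factor. All $\kappa_b$ are finite when $X$ has full column rank. Finally,
$$
\Gamma(\kappa,d)=\kappa^{1/2}\min(\kappa,d)^{1/4},\qquad \Gamma(X)=\sum_{b\in\mathcal B}\Gamma(\kappa_b,|b|).
$$

## 2 Main results

### 2.1 Local Parameterization

Let $K_b=\{r:\|X_c^{T}r\|\le\lambda\text{ for all }c\ne b\}$ and $\pi_b=\Pi_{K_b}$. Then $\pi_b(y)$ is the residual of the problem with block $b$ left out.

**Definition 1.** The *exact transition space* is $\mathcal T=\bigcup_b\mathcal T_b$, where
$$
\mathcal T_b=\{y:\|X_b^T\pi_b(y)\|=\lambda\}.
$$
We write $\rho_b(y)=\operatorname{dist}(y,\mathcal T_b)$ and $\rho(y)=\min_b\rho_b(y)$.

The set $\mathcal T$ is closed, and it is contained in the transition space of [15].

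**Theorem 1.** *Let $X$ be any design and $\lambda>0$.*

1. *Let $y\notin\mathcal T$. On the open ball of center $y$ and radius $\rho(y)$, the solution is unique, real analytic, and has a constant support $I$. On that ball,*
$$
\partial\hat\beta_I=(X_I^TX_I+\lambda D)^{-1}X_I^T,\qquad D=\operatorname{diag}\big(P_{\hat\beta_b^\perp}/\|\hat\beta_b\|\big)_{b\in I}. \tag{1}
$$
*On no larger ball centered at $y$ do all solutions have the same support. If $X$ has full column rank, $\hat\beta$ is differentiable at no point of $\mathcal T$.*

2. *There is an absolute constant $C$ such that, for every block $b$ and every $t>0$,*
$$
\mathbb P\big(\rho_b(y)\le t\big)\le C\,\Gamma(\kappa_b,|b|)\,\frac t\sigma. \tag{2}
$$
*In particular, $\rho(y)>\delta\sigma/(C\,\Gamma(X))$ with probability at least $1-\delta$ whenever $\Gamma(X)<\infty$.*

A single column thus contributes the fourth root of its variance inflation factor, and a block of any size contributes at most the power $3/8$. Neither exponent can be lowered.

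**Theorem 2.**

1. *For every $\kappa\ge1$ and every integer $d\ge1$, there are a full column rank design with a block $b$ satisfying $|b|=d$ and $\kappa_b\le\kappa$, and values of $\lambda$, $\beta_0$ and $t>0$, such that*
$$
\mathbb P(\rho_b(y)\le t)\gtrsim\Gamma(\kappa,d)\,t/\sigma .
$$
2. *For every large even $N$, there are a full column rank design with $N$ blocks of size one, and values of $\lambda$ and $\beta_0$, such that*
$$
\liminf_{t\to0}\frac\sigma t\,\mathbb P(\rho(y)\le t)\gtrsim2^{N/2}\gtrsim\Gamma(X).
$$

When $N>Q$, the numbers $\kappa_b$ are typically infinite. It is then enough to consider the blocks that are nearly active in the fit. Define
$$
\hat I(y)=\{c:\|X_c^T\hat r(y)\|\ge\lambda-\sigma\|X_c\|\},\qquad\hat\kappa_b(y)=\kappa\big(b,\hat I(y)\setminus\{b\}\big).
$$

**Theorem 3.** *For every design, every block $b$, and all $\kappa\ge1$ and $t>0$,*
$$
\mathbb P\big(\rho_b(y)\le t,\ \hat\kappa_b(y)\le\kappa\big)\lesssim\kappa\,|b|^{1/2}\,t/\sigma .
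$$

### 2.2 Degrees of Freedom

For $y\notin\mathcal T$, let $\widehat{df}(y)=\operatorname{tr}\big(X_I(X_I^TX_I+\lambda D)^{-1}X_I^T\big)$ be the estimate of [15]. For the Lasso it is the number of nonzero coefficients, which defines it on $\mathcal T$ too.

**Corollary 1.** *Let $X$ have full column rank and $t>0$. The estimate $\widehat{df}$ is unbiased, and with probability at least $1-C\Gamma(X)t/\sigma$ it is real analytic on the ball of center $y$ and radius $t$. For the Lasso, on the same event,*
$$
\widehat{df}(y)=\frac1t\sum_{i=1}^Q\big(\hat\mu_i(y+te_i)-\hat\mu_i(y)\big),
$$
*where $(e_i)$ is the canonical basis. Moreover, for the Lasso,*
$$
\mathbb E\sup_{\|h\|\le t}\big|\widehat{df}(y+h)-\widehat{df}(y)\big|\le\frac{Ct}\sigma\sum_b\kappa_b^{1/2}.
$$

## 3 Proofs

By scaling we take $\sigma=1$. We use the standard optimality conditions [15, 18]. A vector $\beta$ solves $(\mathcal P)$ if and only if $r=y-X\beta$ satisfies, for every $b$,
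$$
\|X_b^Tr\|\le\lambda,\qquad\beta_b=s_bX_b^Tr\ \text{ for some }s_b\ge0,\qquad s_b=0\ \text{ if }\|X_b^Tr\|<\lambda. \tag{3}
$$
In particular, $\hat r$ is the projector onto $\{r:\|X_b^Tr\|\le\lambda\text{ for all }b\}$.

**Lemma 1.** *If $\|X_b^T\pi_b(y)\|\le\lambda$, then $\pi_b(y)=\hat r(y)$ and some solution has $\beta_b=0$. If the inequality is strict, every solution has $\beta_b=0$. If $\|X_b^T\pi_b(y)\|>\lambda$, no solution has $\beta_b=0$.*

*Proof.* In the first two cases, a solution of the problem without $b$, extended by zero, satisfies (3). Conversely, a solution with $\beta_b=0$ solves the problem without $b$, so $\pi_b(y)=\hat r(y)$. ∎

### 3.1 Proof of Theorem 1

We need two lemmas. The first bounds the probability that a Gaussian vector lies close to an ellipsoid.

Let $A$ be positive definite on a Euclidean space $V$, with eigenvalues $\alpha_1\ge\dots\ge\alpha_d$, and let $\kappa\ge1$. Put $q(x)=\langle x,Ax\rangle$, $F=(\sum_{i\ge3}\alpha_i^2)^{1/2}$ and
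$$
\Sigma(\eta)=\big\{x\in V:\ |q(x)-\lambda^2|\le\eta\,(\|Ax\|+F/\kappa)+\eta^2\alpha_1\big\}.
$$

**Lemma 2.** *If $x$ is Gaussian in $V$, with any mean and with covariance $\succeq\kappa^{-2}\mathrm{Id}$, then $\mathbb P(x\in\Sigma(\eta))\lesssim\kappa\eta$ for all $\eta>0$.*

*Proof.* Multiplying $x$, $\lambda$ and $\eta$ by $\kappa$, we may take $\kappa=1$. Conditioning on an independent summand, we may take $x=m+v$ with $m$ fixed and $v$ standard Gaussian. It suffices to show that each of the events
$$
|q(x)-\lambda^2|\le u^2\alpha_1,\qquad|q(x)-\lambda^2|\le uF,\qquad|q(x)-\lambda^2|\le u\|Ax\|
$$
has probability $\lesssim u$.

For the first event, $(q-\lambda^2)/\alpha_1$ is a monic quadratic in the first eigen-coordinate. The event confines this coordinate to a set of length $\lesssim u$.

For the second, we may assume $F>0$. In each residue class of indices modulo 3, the sum of the $\alpha_i^2$ is at least $F^2/3$. Hence
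$$
|\mathbb Ee^{\mathrm i\xi q(x)}|\le\prod_i(1+4\xi^2\alpha_i^2)^{-1/4}\le(1+4\xi^2F^2/3)^{-3/4}.
$$
By Fourier inversion, $q(x)$ has a density $\lesssim1/F$.

For the third, assume $u\le1/4$. Let $v'$ be an independent copy of $v$, and put $p(\theta)=q(m+v\cos\theta+v'\sin\theta)-\lambda^2$. Since $p'(0)=2\langle Ax,v'\rangle$, we have $|p'(0)|\ge\|Ax\|$ with probability at least $1/2$ given $v$. By rotation invariance, the probability of the event is at most $2\,\mathbb P(|p(\theta)|\le u|p'(\theta)|)$, with $\theta$ uniform on $[0,2\pi]$. Almost surely, $e^{2\mathrm i\theta}p(\theta)$ is a nonzero polynomial in $e^{\mathrm i\theta}$ with at most four roots $\zeta$. Thus $|p'/p|\le2+\sum_\zeta|e^{\mathrm i\theta}-\zeta|^{-1}$. The inequality $|p|\le u|p'|$ forces $e^{\mathrm i\theta}$ to be within $8u$ of a root, which has probability $\lesssim u$. ∎

Since $\pi_b$ is 1-Lipschitz, Lemma 2 alone leads to (2) with $\kappa_b$ in place of $\Gamma(\kappa_b,|b|)$. The gain comes from the second lemma, whose bound (5) is quadratic in $t$.

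Let $K\subset\mathbb R^Q$ be nonempty, closed and convex, and let $\pi=\Pi_K$. For $r\in K$ put
$$
\Delta_y(r)=\tfrac12\|y-r\|^2-\tfrac12\|y-\pi(y)\|^2\ \ge 0.
$$
If $\|y-y'\|\le t$ and $a=\|\pi(y)-\pi(y')\|$, strong convexity of $\frac12\|y'-\cdot\|^2$ gives
$$
\Delta_y(\pi(y'))\le ta-a^2/2\le t^2/2. \tag{4}
$$

**Lemma 3.** *Let $k\ge1$, let $L$ be a subspace of dimension at most $k$, and let $M$ be symmetric with $\|M\|\le\sqrt k$, $\|M\|_F\le k$ and $\|Mr\|\le1$ on $K$. Let $H=\sup_iH_i$ be finite, where the family is countable and*
$$
H_i(r)=\langle n_i,r\rangle+\tfrac{\tau_i}2\langle r,Mr\rangle+c_i,\qquad n_i\in L,\quad\|n_i\|\le1,\quad|\tau_i|\le1 .
$$
*For every $s>0$, both events*
$$
\begin{aligned}
E_+&=\{H(\pi(y))<0,\text{ and for some }i\text{ there is }r\in K\text{ with }\Delta_y(r)\le sH_i(r)\},\\
E_-&=\{H(\pi(y))>0,\text{ and for every }i\text{ there is }r\in K\text{ with }\Delta_y(r)\le-sH_i(r)\}
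\end{aligned}
$$
*have probability $\lesssim s\sqrt k$. Consequently, for all $t,\eta>0$,*
$$
\mathbb P\big(|H(\pi(y))|>\eta,\text{ and }H(\pi(y'))=0\text{ for some }y'\text{ with }\|y'-y\|\le t\big)\lesssim\sqrt k\,t^2/\eta. \tag{5}
$$

*Proof.* We may assume $s\sqrt k\le1/2$. We may also assume that the family is finite. Indeed, a point of $E_\pm$ belongs to the corresponding event for all sufficiently long initial segments of the family, so Fatou's lemma applies.

*Quadratic perturbations.* For $|\tau|\le s$, let $R_\tau(y)$ minimize $\frac12\|y-r\|^2-\frac\tau2\langle r,Mr\rangle$ over $K$. The objective is $\frac12$-strongly convex. Hence $R_\tau$ is the 2-Lipschitz gradient of a convex function, and its Jacobian $S$ is symmetric with $0\preceq S\preceq2\,\mathrm{Id}$ almost everywhere. The optimality condition gives
$$
R_{\tau'}(y)=R_\tau\big(y+(\tau'-\tau)MR_{\tau'}(y)\big).
$$
So $R_\tau(y)$ is 2-Lipschitz in $\tau$. For each $\tau$, we also get $\partial_\tau R_\tau=SU$ almost everywhere, where $U=MR_\tau$ satisfies $\|U\|\le1$.

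Put $Z=\langle z,U\rangle-\operatorname{div}U$. For a Lipschitz field $U$, the second-order Stein identity [4] states that $\mathbb EZ^2=\mathbb E\|U\|^2+\mathbb E\operatorname{tr}((\partial U)^2)$. Here $\operatorname{tr}((MS)^2)\le\|MS\|_F^2\le2\operatorname{tr}(M^2S)$. Gaussian integration by parts then yields
$$
\mathbb EZ^2\le1+2\,\mathbb E\langle Mz,MR_\tau\rangle\le1+2\|M\|_F\le3k .
$$

Let $g_\pm=\exp(\pm(s\|P_Lz\|+s^2))$. Since $s\sqrt k\le1/2$ and $\mathbb Ee^{2\|P_Lz\|/\sqrt k}\lesssim1$, we have $\|g_\pm-1\|_{L^2}\lesssim s\sqrt k$. Also $\|\nabla g_\pm\|\le sg_\pm$. For smooth, compactly supported $\phi$ with $|\phi|\le1$,
$$
\frac{d}{d\tau}\mathbb E[g_\pm\phi(R_\tau)]=\mathbb E\big[g_\pm\langle\nabla(\phi\circ R_\tau),U\rangle\big]=\mathbb E\big[\phi(R_\tau)\,(g_\pm Z-\langle\nabla g_\pm,U\rangle)\big].
$$
The right side is $\lesssim\sqrt k$ in absolute value. Therefore the measures $m^\pm_\tau(B)=\mathbb E[g_\pm\mathbf 1\{R_\tau\in B\}]$ satisfy
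$$
\|m_\tau^\pm-m^\pm_{\tau'}\|_{TV}\lesssim\sqrt k\,|\tau-\tau'|. \tag{6}
$$

*All perturbations at once.* The unique minimizer of $\Delta_y\mp sH_i$ on $K$ is $r_i^\pm=R_{\pm s\tau_i}(y\pm sn_i)$. The density of the law of $y\pm sn_i$ with respect to that of $y$ lies between $g_-$ and $g_+$. So the law of $r_i^\pm$ lies between $m^-_{\pm s\tau_i}$ and $m^+_{\pm s\tau_i}$.

Let the $B_i$ be disjoint Borel sets. Arrange $0$ and the numbers $\pm s\tau_i$ in increasing order $\theta_0<\theta_1<\cdots$. For $m=m^+$ or $m=m^-$, telescoping and (6) give
$$
\sum_i|m_{\pm s\tau_i}(B_i)-m_0(B_i)|\le\sum_l\sum_i|m_{\theta_l}-m_{\theta_{l-1}}|(B_i)\lesssim s\sqrt k .
$$
Since $R_0=\pi$ and $\mathbb E|g_\pm-1|\lesssim s\sqrt k$, it follows that
$$
\Big|\sum_i\mathbb P(r_i^\pm\in B_i)-\mathbb P\Big(\pi(y)\in\bigcup_iB_i\Big)\Big|\lesssim s\sqrt k. \tag{7}
$$

*The two events.* Partition $K$ into Borel sets $G_i$ on which $H=H_i$.

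Take $B=\{r\in K:H(r)\ge0\}$. The events $E_+$ and $\{\pi(y)\in B\}$ are disjoint, and on both of them the minimum of $\Delta_y-sH$ is at most $0$. A minimizer $r^*$ therefore lies in $B$. If $r^*\in G_i$, it also minimizes $\Delta_y-sH_i$, so $r^*=r_i^+$. Thus
$$
\mathbb P(E_+)+\mathbb P(\pi(y)\in B)\le\sum_i\mathbb P(r_i^+\in B\cap G_i).
$$

Next take $B=\{r\in K:H(r)>0\}$, and suppose that $r_i^-\in B\cap G_i$. Then $\Delta_y+sH_i>0$ on $K$, so $\pi(y)\in B$ and $E_-$ fails. Moreover, $r_i^-$ is the unique minimizer of $\Delta_y+sH$, so this occurs for at most one $i$. Since $E_-\subset\{\pi(y)\in B\}$,
$$
\sum_i\mathbb P(r_i^-\in B\cap G_i)\le\mathbb P(\pi(y)\in B)-\mathbb P(E_-).
$$
Both bounds now follow from (7).

To obtain (5), take $s=t^2/\eta$ and $r=\pi(y')$. By (4), the event in (5) implies either $E_+$ for the family $(H_i+\eta)$ or $E_-$ for the family $(H_i-\eta)$. ∎

The theorem is now proved in three steps. Step **1** proves item 1. Steps **2** and **3** prove (2) with the constants $\kappa_b^{1/2}|b|^{1/4}$ and $\kappa_b^{3/4}$ respectively.

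**1.** On the ball, each continuous function $\|X_b^T\pi_b\|-\lambda$ has a constant nonzero sign. By Lemma 1, all solutions at all points of the ball have the same support $I$.

The rest of the local argument follows [15, 16]. For any such solution, the vectors $(X_b\beta_b)_{b\in I}$ are linearly independent. Otherwise, moving the $s_b$ in (3) along a linear dependence until one of them vanishes would give a solution with a smaller support. Hence $\hat\mu=\sum_{b\in I}s_bX_bX_b^T\hat r$ determines the $s_b$, and the solution is unique.

A vector $u$ in the kernel of $X_I^TX_I+\lambda D$ satisfies $X_Iu=0$ and $u_b\in\mathbb R\beta_b$ for all $b\in I$, so $u=0$. The analytic implicit function theorem therefore applies to
$$
X_I^T(X_I\beta_I-y)+\lambda(\beta_b/\|\beta_b\|)_{b\in I}=0 .
$$
Its local solution satisfies (3), because the inequalities outside $I$ are strict. Differentiating gives (1).

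Now let $y'\in\mathcal T_b$ and $g=X_b^T\hat r(y')$, so that $\|g\|=\lambda$. Take a solution at $y'$ with $\beta_b=0$. By (3), replacing $\beta_b$ by $sg$ gives a solution at $y'+sX_bg$ for every $s>0$. This proves that the ball is maximal. For full column rank, the function $s\mapsto\langle\hat\beta_b(y'+sX_bg),g\rangle$ equals $s\lambda^2$ for $s\ge0$. It is nonnegative for small $s<0$, by (3) and continuity of $\hat r$. It is thus not differentiable at $0$.

**2.** Fix $b$ with $\kappa=\kappa_b<\infty$. Let $V=V_b$, $d=\dim V\le|b|$, $A=X_bX_b^T$ and $q(r)=\langle r,Ar\rangle$. Put $x=P_V\pi_b(y)$, and let $P$ be the projector onto $V_{\mathcal B\setminus\{b\}}$. Then
$$
x=P_V\pi_b(Py)+P_V(\mathrm{Id}-P)y .
$$
The two terms are independent. The second is Gaussian, with covariance $\succeq\kappa^{-2}\mathrm{Id}$ on $V$ by the definition of $\kappa_b$. Hence, in law,
$$
x=m+v/\kappa,\qquad v\text{ standard Gaussian in }V\text{ and independent of }m. \tag{8}
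$$

Let $H$ be the signed distance to the boundary of the convex set $\{q\le\lambda^2\}$, negative inside. It is a countable supremum of affine functions whose slopes are unit vectors of $V$. If $|H(\pi_b(y))|\le\eta$, then $x\in\Sigma(2\eta)$. Apply Lemma 2 conditionally on $m$, and apply (5) with $K=K_b$, $L=V$, $M=0$ and $k=d$. This gives
$$
\mathbb P(\rho_b\le t)\lesssim\kappa\eta+\sqrt d\,t^2/\eta .
$$
The choice $\eta=t\,d^{1/4}\kappa^{-1/2}$ gives the bound $\kappa^{1/2}d^{1/4}t$.

**3.** We may assume $d\ge3$, by step 2, and $t\le\kappa^{-3/4}$. Put $\eta=t\kappa^{-1/4}$. We will handle the large eigenvalues of $A$ through the subspace $L$ of Lemma 3, and the small ones through $M$.

*A weighted form of Lemma 2.* Let $A'$ be $A$ with its two largest eigenvalues replaced by zero, so that $\|A'\|_F=F>0$. Put
$$
a_0=\mathbb E\|A'x\|,\qquad W(x)=1+\big|\|A'x\|-a_0\big|/F .
$$
The function $y\mapsto\|A'\pi_b(y)\|$ is $F$-Lipschitz, so $\mathbb EW(x)\le2$ by the Gaussian Poincaré inequality. In (8), let $\zeta=\|A'v\|/F$. Then $|W(x)-W(m)|\le\zeta$, and so $\mathbb EW(m)\le3$.

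Multiplying the law of $v$ by $e^{\zeta^2/4}$ gives a Gaussian law with covariance $\succeq\mathrm{Id}$, times a factor at most $\sqrt2$. Split according to $n\le\zeta<n+1$, and apply Lemma 2 under this new law, conditionally on $m$. We obtain
$$
\mathbb P\big(x\in\Sigma(14\eta W(x))\big)\lesssim\sum_{n\ge0}e^{-n^2/4}\,\kappa\eta\;\mathbb E[W(m)+n+1]\lesssim\kappa\eta. \tag{9}
$$

*Scales.* For $j\ge0$, let $\omega_j=2^jF/\kappa$ and $k_j=\lceil\kappa2^{-j}\rceil$. Let $L_j$ be spanned by the first $\min(k_j+1,d)$ eigenvectors of $A$, and let $A_j=A(\mathrm{Id}-P_{L_j})$. Then
$$
\|A_j\|_F\le F\le k_j\omega_j,\qquad\|A_j\|\le F/\sqrt{k_j}\le\sqrt{k_j}\,\omega_j .
$$
Let $J$ be the least $j$ with $\|A_jx\|\le\omega_j$. By minimality,
$$
\omega_J\le2(\|Ax\|+F/\kappa). \tag{10}
$$

Set $w_j=1$ if $2^j<2\kappa$, and $w_j=1+\operatorname{dist}(a_0,[\omega_j/2,\omega_j])/F$ otherwise. In the second case $A_{j-1}=A_j=A'$, so $J=j$ implies $\|A'x\|\in[\omega_j/2,\omega_j]$. Hence $w_J\le W(x)$ always. Also in the second case, $w_j\ge\omega_j/(4F)=2^j/(4\kappa)$ unless $\omega_j/4<a_0<2\omega_j$, which happens for at most three indices. Therefore
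$$
\sum_j\frac{\sqrt{k_j+1}}{w_j}\lesssim\sum_{2^j<2\kappa}\sqrt{\kappa2^{-j}}+1\lesssim\sqrt\kappa. \tag{11}
$$

*One scale.* For fixed $j$, the hypotheses of Lemma 3 hold with
$$
K=K_b\cap\{r:\|A_jr\|\le3\omega_j\},\qquad L=L_j,\qquad M=A_j/(3\omega_j),\qquad k=k_j+1 .
$$
Let $H^{(j)}(r)$ be the signed distance from $(P_{L_j}r,\frac12\langle r,Mr\rangle)$ to the boundary of the convex set
$$
\{(p,\xi)\in L_j\times\mathbb R:\ q(p)+6\omega_j\xi\le\lambda^2\}.
$$
This function has the form required in Lemma 3, and it vanishes exactly when $q(r)=\lambda^2$.

Suppose that $J=j$ and that some $y'\in\mathcal T_b$ satisfies $\|y'-y\|\le t$. Since $t\sqrt{k_j}\le\sqrt2$, we have $\|A_j\pi_b(y')\|\le\omega_j+t\|A_j\|\le3\omega_j$. So $\pi_b(y)$ and $\pi_b(y')$ lie in $K$, and they are the projections of $y$ and $y'$ onto $K$. There are two cases.

- If $|H^{(j)}(\pi_b(y))|>\eta w_j$, the event in (5) occurs with threshold $\eta w_j$.
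- Otherwise, $|q(x)-\lambda^2|\le\eta w_j(2\|Ax\|+6\omega_j)+(\eta w_j)^2\alpha_1$. By (10), $x\in\Sigma(14\eta W(x))$.

Summing (5) over $j$, and using (9) and (11), we conclude that
$$
\mathbb P(\rho_b\le t)\lesssim\kappa\eta+\sqrt\kappa\,t^2/\eta=2\kappa^{3/4}t .
$$
This proves (2). The last assertion of the theorem is a union bound. ∎

### 3.2 Proof of Theorem 2

Suppose first that $\kappa$ is at most an absolute constant $\kappa_0$. Take a single block with $X=\mathrm{Id}_d$, $\beta_0=0$, $\lambda=\sqrt d$ and $t=2$. Then $\rho_b=|\|z\|-\sqrt d|$ has second moment at most $2$, so $\mathbb P(\rho_b\le t)\ge1/2$, as required.

We may thus assume that $\kappa\ge\kappa_0$, with $\kappa_0$ large. Step **1** builds an example for $2\le d\le\kappa$. Step **2** gives it full column rank and covers $d>\kappa$. Step **3** treats $d=1$ and item 2.

**1.** Put $\varepsilon=1/\kappa$, $R=1/(20\sqrt d)$, $\ell^2=3000\,\varepsilon R$ and $\varphi=\ell/R$. Then $\varphi^2\le60000/\sqrt\kappa$, so $\varphi$ is as small as we wish. Choose a maximal symmetric $\ell$-separated subset of the sphere of radius $R$ in $\mathbb R^d$. Every point of the sphere is within $\ell$ of this set. Its convex hull $K$ is a symmetric polytope with nonempty interior.

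Work in $\mathbb R^d\times\mathbb R^d$, with $\beta_0=0$ and $y=(u,v)$. Set
$$
X_b=\begin{pmatrix}\sqrt{1-\varepsilon^2}\,\mathrm{Id}\\ \varepsilon\,\mathrm{Id}\end{pmatrix},\qquad\lambda^2=(1-\varepsilon^2)(R^2-\ell^2/8)+\varepsilon^2d .
$$
The other blocks are single columns, namely the facet normals of $K$, scaled so that $K_b=K\times\mathbb R^d$. Thus
$$
X_b^T\pi_b(u,v)=\sqrt{1-\varepsilon^2}\,\Pi_K(u)+\varepsilon v .
$$

Let $\gamma$ be the standard Gaussian measure, and let $\mathcal N_p$ be the normal cone of $K$ at a vertex $p$. The points that project onto $p$ form the cell $p+\mathcal N_p$, which is contained in $\mathcal N_p$ because $p\in\mathcal N_p$. The cones tile $\mathbb R^d$, so
$$
\sum_p\gamma(p+\mathcal N_p)=\sum_p\int_{\mathcal N_p}e^{-\langle u,p\rangle-R^2/2}\,d\gamma(u)\ge1-R\sqrt d-R^2/2\ge0.94 .
$$

We claim that most points of the cells are near their boundaries. Put $t_0=80\varphi/\sqrt d$. Let $D_p$ be the set of $u$ with $\|u\|\le4\sqrt d$ whose closed $t_0$-ball lies in $p+\mathcal N_p$. For nonzero $u\in\mathcal N_p$, the vertex $p$ is nearest to $Ru/\|u\|$, so $\|P_{p^\perp}u\|\le\varphi\|u\|$. The linear map $\mathrm{Id}+(20/d)P_{p^\perp}$ therefore sends $D_p$ into $\mathcal N_p$, and it increases $\|u\|^2$ by at most $3840\varphi^2$ there. Its determinant is $(1+20/d)^{d-1}\ge11$. For small $\varphi$, this gives $\gamma(D_p)\le\gamma(\mathcal N_p)/10$.

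Consequently, with probability at least $0.94-1/16-1/10>3/4$, the point $u$ lies in a cell $p+\mathcal N_p$ and is within $t_0$ of a point $p+n$ with $n\in\partial\mathcal N_p$. Such an $n$ is normal to $K$ along a segment $[p,p']$, where $p'$ is another vertex. Let $r'$ be the point of this segment at distance $\ell/2$ from $p$, and let $u'=r'+n$. Then
$$
\Pi_K(u')=r',\qquad\|r'\|^2\le R^2-\ell^2/4,\qquad\|u'-u\|\le t:=t_0+\ell/2\lesssim\kappa^{-1/2}d^{-1/4}.
$$

Given $u$, Chebyshev's inequality shows that, with probability at least $22/25$,
$$
|\langle p,v\rangle|\le5R,\qquad|\langle r',v\rangle|\le5R,\qquad\big|\|v\|^2-d\big|\le8\sqrt d .
$$
Since $d\le\kappa$, we have $\varepsilon^2\sqrt d\le20\varepsilon R$. Hence, for $r\in\{p,r'\}$,
$$
\Big|\big\|\sqrt{1-\varepsilon^2}\,r+\varepsilon v\big\|^2-(1-\varepsilon^2)\|r\|^2-\varepsilon^2d\Big|\le170\,\varepsilon R<(1-\varepsilon^2)\ell^2/8 .
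$$
So, with probability at least $0.66$, there is $y'$ within $t$ of $y$ such that
$$
\|X_b^T\pi_b(y')\|<\lambda<\|X_b^T\pi_b(y)\|. \tag{12}
$$
By continuity, (12) implies $\rho_b(y)\le t$.

**2.** If $d>\kappa$, carry out step 1 in dimension $\lfloor\kappa\rfloor$ and pad block $b$ with zero columns. In all cases, give each padding column and each column outside $b$ a new coordinate of its own, with entry $\delta>0$. The resulting design has full column rank. It satisfies $\kappa_b\le\kappa$, since the columns outside $b$ vanish on the $v$-coordinates and on the padding coordinates.

As $\delta\to0$, the polyhedra $K_b$ converge to the one for $\delta=0$, because the origin satisfies all constraints strictly. Their projectors converge pointwise, so the strict inequalities (12) persist for small $\delta$. By Fatou's lemma, $\mathbb P(\rho_b\le t)\ge1/2$ for some $\delta>0$. Since $t\lesssim1/\Gamma(\kappa,d)$, item 1 holds for $d\ge2$.

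**3.** Let $k$ be large, $N=2k$ and $\lambda=2$. For $1\le j\le k$, put
$$
h_j=10(k-j+1),\qquad\delta_j=4^{-k}(5/4)^{k-j},\qquad\eta_j=\delta_jh_j .
$$
Starting from $\ell_k=\eta_k$ and $S_{k+1}=0$, define by downward recursion
$$
a_j=\ell_j+\eta_j,\qquad\ell_{j-1}=2a_j,\qquad c_j=2h_j+S_{j+1},\qquad S_j=c_j+h_j+S_{j+1}.
$$
Then $\ell_0=2^k\eta_k+\sum_j2^j\eta_j\lesssim2^{-k}$ and $S_1=3\sum_j2^{j-1}h_j\lesssim2^k$. Fix an absolute constant $C_1\ge2^k\ell_0+2^{-k}S_1$.

In an orthonormal basis $e_0,\dots,e_k,f_1^\pm,\dots,f_k^\pm$, take the columns
$$
x_j^\pm=e_j\pm\theta_je_{j-1}+\delta_jf_j^\pm,\qquad\theta_1=2^{-k},\quad\theta_j=1\text{ for }j\ge2 .
$$
They are linearly independent, and the column $x_j^\pm$ has $\kappa_b\le2/\delta_j$. Hence $\Gamma(X)\lesssim2^k$.

Let the mean of $y$ have coordinates $0$ on $e_0$, $c_j$ on $e_j$, and $(\lambda-a_j)/\delta_j$ on $f_j^\pm$. Each $\mathcal T_b$ is invariant under translations in $\ker X^T$. So projecting this mean onto the range of $X$, to put it in the form $X\beta_0$, changes no probability below.

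Let $\Omega$ be the event that, for every $j\ge1$, the noise coordinates on $e_j$ and $f_j^\pm$ are at most $h_j-1$ in absolute value. By Chebyshev's inequality, $\mathbb P(\Omega)\ge1/2$. Fix such coordinates, and let $y_0$ range over $[-C_1,C_1]$.

*The residual.* Subtract the means from the $f$-coordinates. Project the translated observation, whose norm is $\lesssim2^k$, onto the polyhedron
$$
u_j\pm u_{j-1}\le a_j-\delta_jw_j^\pm\qquad(1\le j\le k). \tag{13}
$$
Here $(r_j,w_j^\pm)$ are the coordinates of a point, $u_0=2^{-k}r_0$, and $u_j=r_j$ for $j\ge1$. These are the constraints $\langle x_j^\pm,\cdot\rangle\le\lambda$ after translation. Let $\beta_j^\pm\ge0$ be the multipliers, and put $M_j=\beta_j^++\beta_j^-$ and $M_{k+1}=0$. Writing $z_j^\pm$ for the noise on $f_j^\pm$, stationarity gives
$$
|M_j-(y_j-r_j)|\le M_{j+1},\qquad|y_0-r_0|\le2^{-k}M_1,\qquad w_j^\pm=z_j^\pm-\delta_j\beta_j^\pm. \tag{14}
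$$

The origin satisfies (13), so the projection moves the observation by $\lesssim2^k$. Then (14) gives $M_j\lesssim\sqrt k\,2^k$. For large $k$, it follows that $|w_j^\pm|\le h_j$ and $|u_0|\le1$. The right sides of (13) thus lie in $[a_j-\eta_j,a_j+\eta_j]\subset(0,1]$, and so $u_j\le1$.

Replacing every $u_j$ by $\max(u_j,-1)$ preserves (13), since each left side either does not increase or becomes nonpositive. As $y_j>0$ for $j\ge1$, any such change would bring the point closer to the observation. Hence $|u_j|\le1$ for all $j$. The opposite constraints $\langle x_j^\pm,\cdot\rangle\ge-\lambda$ now hold strictly, so $(\beta_j^\pm)$ is the Lasso solution.

We have $|y_j-r_j-c_j|\le h_j$. By (14), $M_j\le S_j$ and $M_j\ge c_j-h_j-S_{j+1}>0$. One of the two constraints (13) is therefore tight at every level, and
$$
\big|u_j-(a_j-|u_{j-1}|)\big|\le\eta_j. \tag{15}
$$

*Counting transitions.* By (14), as $y_0$ goes from $-C_1$ to $C_1$, the continuous function $u_0$ crosses $[-\ell_0,\ell_0]$. By (15), $u_j\le-\ell_j$ when $|u_{j-1}|\ge\ell_{j-1}$, and $u_j\ge\ell_j$ when $u_{j-1}=0$. Each crossing at level $j-1$ thus produces two crossings at level $j$. So $u_{k-1}$ crosses $[-\ell_{k-1},\ell_{k-1}]$ at least $2^{k-1}$ times.

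Let $b$ be the column $x_k^+$, and note that $\ell_{k-1}>\eta_k$. When $u_{k-1}\le-\ell_{k-1}$, the constraint of $b$ is slack. When $u_{k-1}\ge\ell_{k-1}$, the constraint of $x_k^-$ is slack, so $\beta_k^+>0$. By Lemma 1, each crossing contains a point of $\mathcal T_b$ in its interior. The density of $y_0$ is bounded below on $[-C_1,C_1]$, so Fatou's lemma on $\Omega$ gives
$$
\liminf_{t\to0}\mathbb P(\rho_b\le t)/t\gtrsim2^k .
$$
Since $\rho\le\rho_b$, this proves item 2. Taking the largest $k$ with $2\cdot4^k\le\kappa$ proves item 1 for $d=1$. ∎

### 3.3 Proof of Theorem 3

We may assume $t\le1/(5\kappa)$. Put $s=3\kappa t$ and $\eta=t^2/s$. Use Lemma 3 with $K=K_b$, $L=V_b$, $M=0$ and $k=|b|$. Take for $H=\sup_iH_i$ the signed distance of Section 3.1, step 2, whose slopes $n_i$ are unit vectors.

Suppose that $\hat\kappa_b(y)\le\kappa$ and that $y'\in\mathcal T_b$ is within $t$ of $y$. Let $r'=\pi_b(y')=\hat r(y')$. For a unit vector $n\in V_b$, let $r_n=\pi_b(y+sn)$. Both $r'$ and $r_n$ are within $s+2t\le1$ of $\hat r(y)$. The active blocks of the two problems without $b$ therefore belong to $\hat I(y)\setminus\{b\}$, and
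$$
r_n-r'\in sn+(y-y')+V_{\hat I(y)\setminus\{b\}}.
$$
Hence $\|r_n-r'\|\ge s/\kappa-t=2t$. The point $r_n$ minimizes the 1-strongly convex function $\Delta_y-s\langle n,\cdot\rangle$ on $K_b$. Together with (4), this gives
$$
\Delta_y(r_n)\le s\langle n,r_n-r'\rangle-\tfrac32t^2 .
$$

If $H(\pi_b(y))<\eta$, choose $i$ with $H_i(r')\ge-\eta/2$ and take $n=n_i$. Then $\Delta_y(r_n)\le s(H_i(r_n)-\eta)$, so $E_+$ occurs for the family $(H_i-\eta)$.

If $H(\pi_b(y))\ge\eta$, take $n=-n_i$ for each $i$ in turn. Since $H_i(r')\le0$, we get $\Delta_y(r_n)\le-sH_i(r_n)$, so $E_-$ occurs for the family $(H_i)$.

Both events have probability $\lesssim s|b|^{1/2}$. ∎

### 3.4 Proof of Corollary 1

By (2), $\mathcal T$ is a null set. Outside it, $\widehat{df}=\operatorname{div}\hat\mu$ by (1). Since $\hat\mu=\mathrm{Id}-\hat r$ is Lipschitz, Stein's lemma gives unbiasedness, as in [15, 16].

The event $\{\rho(y)>t\}$ has the stated probability, and analyticity on the ball follows from Theorem 1. For the Lasso, $D=0$, so $\hat\mu$ is affine on that ball and the finite differences are exact. Finally, by Lemma 1, a perturbation of norm at most $t$ can change the status of column $b$ only if $\rho_b(y)\le t$. Summing (2) over $b$ gives the last bound. ∎
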